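# The least mean square error of linear precoders over L unknown diversity branches

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear precoder sends $p$ symbols in $n$ channel uses over $L\ge2$ diversity branches whose gains are known only to the receiver. For multipath channels, Manton showed that avoiding any loss in worst case mean square error (MSE) forces the rate $r=p/n$ down to $1/L$. This paper quantifies the loss at higher rates. For every complex-linear precoder obeying a peak energy constraint, the zero forcing MSE per symbol, whether maximised or uniformly averaged over unit norm channels, is at least

$$W_L(r)=\frac{L-1}{Lr}\left[\psi\!\left(\frac{L-1}{1-r}\right)-\psi(L-1)\right],$$

where $\psi$ is the digamma function. When the branches can be precoded separately, as transmit antennas can, the bound is attained at every rate $(k+1)/(k+L)$ by an essentially unique precoder. It is met to within a factor $33/32$ at every other rational rate between $1/L$ and $1$. In the same setting, the least worst case eigenvalue of the error covariance is found exactly at every rational rate below one. On single antenna multipath channels only the lower bounds carry over. Under Rayleigh fading with many independent taps, none of them dominant, random precoders come asymptotically within a factor $2$ (numerically $1.28$) of the least average MSE.

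## 1. Introduction

A transmitter which does not know the channel can protect its symbols by adding linear redundancy. The basic design question is how much protection a given amount of redundancy buys.

Manton [9,10] made this question precise by minimising the MSE of the unbiased symbol estimate under a peak energy constraint. He proved that a precoder can match an undistorted channel on every unit norm channel of length $L$ only if $n\ge pL$. Since this rate is too low for most purposes, the trade-off between redundancy and MSE above rate $1/L$ is what a designer needs.

This paper studies the trade-off for a channel with $L$ branches, each of which may be given its own linear function of the symbols. The model describes $L$ transmit antennas in flat fading, and it contains the multipath model of [9] as a constrained case. The main result is that $W_L(r)$ is a lower bound on the MSE per symbol at every block length, and is the exact optimum at the rates

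$$r_k=\frac{k+1}{k+L},\qquad k=0,1,2,\dots$$

The threshold of [9] is the first point, $W_L(1/L)=1$.

The optimum is small. For every $L$, $W_L(r)\le r^{-1}\ln\frac1{1-r}$. With four branches, tripling the rate from $1/4$ to $3/4$ raises the worst case MSE only by the factor $1.52$. The optimal precoders at the rates $r_k$ are classified, and all of them perform identically on every unit norm channel.

Related work is as follows. Precoders of the form considered here are the linear dispersion codes [7] which do not conjugate their symbols. Codes which do conjugate, such as that of Alamouti [1], fall outside both [9] and this paper, and the bounds below do not apply to them. The Toeplitz codes of [8] have the same rates $r_k$ and achieve full diversity with a linear receiver; see also [11]. Full diversity does not determine the size of the MSE, and the worst case MSE of Toeplitz codes can be exponential in $L$ (Section 6). Random isometric precoders over independent sub-channels were analysed in [4].

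The optimal precoders multiply a polynomial by a linear form. These maps are classical. They are the bosonic creation operators, and they appear in Bombieri's inequality [2], in optimal quantum cloning [13] and in the entangled subspaces of [5]. The contribution here is the proof that no other precoder does better. That proof uses Berezin's transform [3] and the comparison of rank with trace which underlies the Welch bound [12].

Section 2 sets out the model and two identities on the sphere. Section 3 proves the lower bound and Section 4 constructs precoders attaining it. Section 5 proves their uniqueness. Section 6 treats the largest eigenvalue of the error covariance. Section 7 returns to multipath channels, and Section 8 summarises the results and what remains open.

## 2. Foundations

This section formulates the design problem and prepares the tools used to solve it.

### 2.1. Transmission model

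Fix $L\ge2$ and $n\ge p\ge1$. A *precoder* is a tuple $A=(A_1,\dots,A_L)$ of matrices in $\mathbb C^{n\times p}$ satisfying the peak energy constraint

$$T:=\sum_{l=1}^L A_l^HA_l\le L\,I. \tag{1}$$

Its rate is $r=p/n$. Given symbols $s\in\mathbb C^p$, branch $l$ carries $A_ls$ and has gain $h_l$. The receiver knows $h$ and observes

$$y=X(h)s+\text{noise},\qquad X(h)=\sum_{l=1}^Lh_lA_l, \tag{2}$$

where the noise is white and Gaussian with unit variance.

In the frequency domain, the cyclic prefix system of [9] is the special case

$$A_l=\Omega^{\,l-1}P,\qquad \Omega=\operatorname{diag}\{e^{-2\pi\mathrm i m/n}\}_{m=0}^{n-1}. \tag{3}$$

Here (1) reduces to the constraint $\lambda_{\max}\{P^HP\}\le1$ used there. Every lower bound for (2) therefore holds for (3).

### 2.2. Figure of merit

Write $M=X^HX$ and $N=XX^H$. The zero forcing estimate of $s$ has error covariance $R(h)=M(h)^{-1}$, which is the Cramér–Rao bound. Its trace and largest eigenvalue are taken to be infinite where $M$ is singular. The worst case and average MSE are

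$$f_2(A)=\sup_{\|h\|=1}\operatorname{tr}R(h),\qquad \bar f(A)=E\operatorname{tr}R(h).$$

Unless stated otherwise, $E$ averages over $h$ uniform on the unit sphere of $\mathbb C^L$.

As in [9], a precoder is *uniform* if $\operatorname{tr}R(h)$ is constant on the sphere. It is called *white* if

$$\sum_lA_l^HA_l=L\,I\quad\text{and}\quad\sum_lA_lA_l^H=rL\,I.$$

For $0<r\le1$ define

$$W_L(r)=\frac{(L-1)^2}{L}\sum_{k=0}^\infty\frac1{(k+L-1)\big((1-r)k+L-1\big)}. \tag{4}$$

This function is strictly increasing and is infinite at $r=1$. For $r<1$, partial fractions give the expression in the abstract. Since $1/x<\psi'(x)<1/x+1/x^2$,

$$\Big(1-\frac1L\Big)\frac1r\ln\frac1{1-r}<W_L(r)<\frac1r\ln\frac1{1-r}. \tag{5}$$

### 2.3. Calculus on the sphere

Let $\partial_l$ denote differentiation with respect to $h_l$ with $\bar h$ held fixed, and put

$$\nabla_l=\partial_l-\bar h_l\sum_mh_m\partial_m.$$

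Let $\bar\partial_l$ and $\bar\nabla_l$ be the conjugate operators. On the sphere $\nabla_l\|h\|^2=0$, so $\nabla_l$ and $\bar\nabla_l$ act on functions defined on the sphere. Also,

$$\sum_lh_l\nabla_l=\sum_l\bar h_l\bar\nabla_l=0 \tag{6}$$

there. Below, $e_l$ is the $l$th unit vector and $|a|$ is the sum of the entries of a multi-index $a$.

**Lemma 1.** *For every polynomial $f$ in $h$ and $\bar h$,*

$$E\,\nabla_lf=(L-1)E\,\bar h_lf,\qquad E\,\bar\nabla_lf=(L-1)E\,h_lf.$$

**Proof.** Take $f=h^a\bar h^b$. Both sides of the first identity vanish unless $a=b+e_l$. In that case, the moment formula

$$E|h^b|^2=\frac{b!\,(L-1)!}{(L-1+|b|)!} \tag{7}$$

gives $E\,\partial_lf=(L+|b|)E\,\bar h_lf$. Since $\nabla_lf=\partial_lf-(|b|+1)\bar h_lf$, the first identity follows. The second is its conjugate. ∎

Let $\mathcal H_k$ be the space of homogeneous polynomials of degree $k$ in $h$ alone, with inner product $\langle f,g\rangle=E\,\bar fg$. Its dimension is

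$$d_k=\binom{k+L-1}{L-1},$$

so $r_k=d_k/d_{k+1}$. By (7), its reproducing kernel is $d_k(h'^Hh)^k$.

Let $\mathcal P_K$ consist of the restrictions to the sphere of polynomials homogeneous of degree $K$ in both $h$ and $\bar h$. Then $\mathcal P_k\subset\mathcal P_K$ for $k\le K$. Define $\Delta=-\sum_l\bar\nabla_l\nabla_l$. Lemma 1 and (6) give

$$\langle f,\Delta g\rangle=\sum_l\langle\nabla_lf,\nabla_lg\rangle. \tag{8}$$

Thus $\Delta$ is self-adjoint and positive semidefinite, and $E\,\Delta g=0$. If $g$ is homogeneous of degree $k$ in both $h$ and $\bar h$, direct differentiation gives

$$\Delta g=\lambda_kg-\sum_l\partial_l\bar\partial_lg,\qquad\lambda_k=k(k+L-1). \tag{9}$$

In particular $\Delta$ preserves $\mathcal P_K$.

The Berezin transforms are

$$(\mathcal B_kf)(h)=d_k\,E_{h'}\big[\,|h'^Hh|^{2k}f(h')\big].$$

Each maps into $\mathcal P_k$. Its kernel is symmetric, non-negative and has integral one, so $\mathcal B_k$ is a self-adjoint contraction. All these operators act entrywise on matrix functions, for which $\langle F,G\rangle=E\operatorname{tr}F^HG$.

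**Lemma 2.** *Let $F$ have entries in $\mathcal P_K$ and let $U=\Delta F$. Then*

$$\sum_{k=1}^K\frac{\langle U,\mathcal B_kU\rangle}{\lambda_k}\le\langle F,\Delta F\rangle.$$

**Proof.** Apply (9) to $|h'^Hh|^{2k}$ in either variable and use $k^2d_k=\lambda_kd_{k-1}$. This gives

$$\Delta\mathcal B_k=\mathcal B_k\Delta=\lambda_k(\mathcal B_k-\mathcal B_{k-1}).$$

The sum therefore telescopes to $\langle\Delta F,(\mathcal B_K-\mathcal B_0)F\rangle$. The term in $\mathcal B_0$ vanishes because $\mathcal B_0F$ is constant. Finally, $I-\mathcal B_K$ and $\Delta$ are commuting positive semidefinite operators on $\mathcal P_K$, so $\langle\Delta F,\mathcal B_KF\rangle\le\langle\Delta F,F\rangle$. ∎

## 3. A lower bound on the mean square error

This section proves that $W_L(r)$ bounds the performance of every precoder. The first lemma shows that the MSE is large whenever a slowly varying matrix function of large trace has its columns in the range of $X(h)$. The second supplies such functions by counting dimensions.

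Both lemmas assume $\bar f(A)<\infty$, so that $X(h)$ has full column rank almost everywhere. Define

$$A_l^\perp=\nabla_lX=A_l-\bar h_lX.$$

On the sphere,

$$\sum_lA_l^{\perp H}A_l^\perp=T-M,\qquad\sum_lA_l^\perp A_l^{\perp H}=\sum_lA_lA_l^H-N. \tag{10}$$

**Lemma 3.** *Let $F$ be a Hermitian $n\times n$ matrix function with entries in $\mathcal P_K$. Suppose $F=XG$ on the sphere, where $G$ is polynomial in $h$ and $\bar h$. Then*

$$(L-1)^2(E\operatorname{tr}F)^2\le\big(E\operatorname{tr}(TR)-p\big)\,\langle F,\Delta F\rangle.$$

**Proof.** Put $\Theta_l=A_l^\perp RX^H$. By (10),

$$\sum_l\langle\Theta_l,\Theta_l\rangle=E\operatorname{tr}(TR)-p.$$

Since $F$ is Hermitian and $\bar\nabla_lX=0$, it follows that $(\nabla_lF)^H=\bar\nabla_lF=X\bar\nabla_lG$. Using $RX^HX=I$, then (6), and then Lemma 1,

$$\sum_l\langle\nabla_lF,\Theta_l\rangle=\sum_lE\operatorname{tr}\big((\bar\nabla_lG)A_l^\perp\big)=\sum_lE\operatorname{tr}\big((\bar\nabla_lG)A_l\big)=(L-1)E\operatorname{tr}(GX).$$

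The last trace equals $\operatorname{tr}F$. The Cauchy–Schwarz inequality and (8) complete the proof. ∎

For $k\ge1$, consider the subspace

$$\mathcal V_k=\{Xf:\ f\in\mathcal H_{k-1}\otimes\mathbb C^p\}\subset\mathcal H_k\otimes\mathbb C^n.$$

It has dimension $pd_{k-1}$, and so occupies the fraction

$$\rho_k=\frac{pd_{k-1}}{nd_k}=\frac{rk}{k+L-1}<1$$

of the whole space. Choose an orthonormal basis $\{u_i\}$ of $\mathcal V_k$ and set

$$F_k(h)=\frac1{d_k}\sum_iu_i(h)u_i(h)^H,\qquad\varepsilon_k=\operatorname{tr}\big[(EF_k-\rho_kI)^2\big]\ge0.$$

Each $F_k$ satisfies the hypotheses of Lemma 3, and $E\operatorname{tr}F_k=n\rho_k$.

**Lemma 4.** *If $U$ is a continuous Hermitian $n\times n$ matrix function with $EU=0$, then*

$$\langle U,F_k\rangle^2\le\langle U,\mathcal B_kU\rangle\,\big(n\rho_k(1-\rho_k)-\varepsilon_k\big).$$

**Proof.** Let $\mathcal T$ be the operator on $\mathcal H_k\otimes\mathbb C^n$ which multiplies by $U$ and then projects orthogonally back onto that space. Let $\Pi$ be the orthogonal projection onto $\mathcal V_k$. Then $\operatorname{tr}(\mathcal T\Pi)=d_k\langle U,F_k\rangle$.

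The formula for the reproducing kernel gives

$$\operatorname{tr}\mathcal T^2=d_k\langle U,\mathcal B_kU\rangle,\qquad\operatorname{tr}\big(\mathcal T(I\otimes C)\big)=d_k\,E\operatorname{tr}(UC)=0$$

for every constant matrix $C$. Take $C=EF_k$. Since $\operatorname{tr}(\Pi(I\otimes C))=d_k\operatorname{tr}C^2$,

$$\operatorname{tr}\big[(\Pi-I\otimes C)^2\big]=d_k(n\rho_k-\operatorname{tr}C^2)=d_k\big(n\rho_k(1-\rho_k)-\varepsilon_k\big).$$

Apply the Cauchy–Schwarz inequality to $\mathcal T$ and $\Pi-I\otimes C$. ∎

**Theorem 5.** *Every precoder of rate $r$ satisfies*

$$f_2(A)\ge\bar f(A)\ge p\,W_L(r).$$

*If $r<1$ and $\bar f(A)=pW_L(r)$, then $A$ is white.*

**Proof.** Assume $\bar f(A)<\infty$. For $K\ge1$ put

$$F=\sum_{k=1}^K\frac{F_k}{\lambda_k(1-\rho_k)},\qquad U=\Delta F,\qquad\eta=\frac{\varepsilon_1}{\lambda_1(1-\rho_1)^2},$$

and

$$\sigma_K=E\operatorname{tr}F=\sum_{k=1}^K\frac{n\rho_k}{\lambda_k(1-\rho_k)}=\sum_{k=1}^K\frac p{(k+L-1)\big((1-r)k+L-1\big)}.$$

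Lemma 4 and the Cauchy–Schwarz inequality in $k$ give

$$\langle F,\Delta F\rangle=\sum_{k=1}^K\frac{\langle U,F_k\rangle}{\lambda_k(1-\rho_k)}\le\Big(\sum_{k=1}^K\frac{\langle U,\mathcal B_kU\rangle}{\lambda_k}\Big)^{1/2}(\sigma_K-\eta)^{1/2}.$$

By Lemma 2, $\langle F,\Delta F\rangle\le\sigma_K-\eta$. Lemma 3 now yields

$$(L-1)^2\sigma_K^2\le\big(E\operatorname{tr}(TR)-p\big)(\sigma_K-\eta). \tag{11}$$

Discard $\eta$, let $K\to\infty$, and use (1) and (4):

$$L\bar f(A)\ge E\operatorname{tr}(TR)\ge p+(L-1)^2\sigma_\infty=Lp\,W_L(r).$$

Suppose $r<1$ and equality holds. Since $R>0$, the first inequality forces $T=LI$. Since $\sigma_\infty$ is finite, (11) forces $\varepsilon_1=0$. When $T=LI$, the columns of $X$ form an orthonormal basis of $\mathcal V_1$, so $F_1=N/L$ and $EF_1=L^{-2}\sum_lA_lA_l^H$. Equating this with $\rho_1I=(r/L)I$ shows that $A$ is white. ∎

**Remark.** Since $W_L(r)>1$ for $r>1/L$, Theorem 5 contains the necessary condition $n\ge pL$ of [9, Theorem 10].

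## 4. Optimal precoders

This section shows that Theorem 5 is exact at the rates $r_k$ and nearly exact between them.

**Definition 6 (Symmetric power precoder).** Let $k\ge0$, $p=d_k$, $n=d_{k+1}$ and $c=L/(k+L)$. Index the standard bases $\{b_m\}$ of $\mathbb C^p$ and $\mathbb C^n$ by the vectors $m$ of $L$ non-negative integers with $|m|=k$ and $|m|=k+1$, respectively. The precoder $A^{(k)}$ is given by

$$A_lb_m=\sqrt{c\,(m_l+1)}\;b_{m+e_l}.$$

For example, when $L=2$ and $k=1$, the two branches carry $\sqrt{2/3}\,(\sqrt2s_1,\ s_2,\ 0)$ and $\sqrt{2/3}\,(0,\ s_1,\ \sqrt2s_2)$.

Identify $b_m$ with the monomial $z^m/\sqrt{m!}$. The inner product becomes that of $L^2$ for a standard complex Gaussian vector $z$. Then $A_l/\sqrt c$ is multiplication by $z_l$, and its adjoint is $\partial/\partial z_l$. It follows that $A^{(k)}$ is white and that

$$A_iA_j^HA_l-A_lA_j^HA_i=c\,(\delta_{jl}A_i-\delta_{ij}A_l)\qquad\text{for all }i,j,l. \tag{12}$$

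**Theorem 7.** *The precoder $A^{(k)}$ is uniform. For every unit vector $h$,*

$$\operatorname{tr}R(h)=p\,W_L(r_k),\qquad\lambda_{\max}\{R(h)\}=1+k/L.$$

*It minimises both $f_2/p$ and $\bar f/p$ among all precoders, of any block length, whose rate is at least $r_k$.*

**Proof.** The matrix $X(h)$ multiplies by $\sqrt c\sum_lh_lz_l$. The Gaussian inner product is invariant under unitary changes of variable, so the spectrum of $M(h)$ is that of $M(e_1)$. The latter is diagonal with entries $c(m_1+1)$. This gives $\lambda_{\max}\{R\}=1/c$.

Furthermore, $c\operatorname{tr}R=\sum_{|m|=k}(m_1+1)^{-1}$ is the coefficient of $x^{k+1}$ in $(1-x)^{-(L-1)}\ln\frac1{1-x}$. Differentiating the binomial series for $(1-x)^{-a}$ with respect to $a$, at $a=L-1$, shows that this coefficient is

$$\binom{k+L-1}{k+1}\big[\psi(k+L)-\psi(L-1)\big].$$

The binomial coefficient equals $p(L-1)/(k+1)$, and $(L-1)/(1-r_k)=k+L$. Hence $\operatorname{tr}R=pW_L(r_k)$. Optimality follows from Theorem 5 and the monotonicity of $W_L$. ∎

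Other rates are obtained by time sharing, that is, by taking direct sums of precoders.

**Theorem 8.** *For every rational $r\in[1/L,1)$ there is a uniform precoder of rate $r$ with*

$$f_2\le\Big(1+\frac{L-1}{8L^2}\Big)p\,W_L(r)\le\frac{33}{32}\,p\,W_L(r).$$

**Proof.** Choose $k$ with $r_k\le r\le r_{k+1}$, and take a direct sum of copies of $A^{(k)}$ and $A^{(k+1)}$ having rate $r$. Its value of $f_2/n$ is the linear interpolant of $rW_L(r)$ between $r_k$ and $r_{k+1}$.

Put $v=(1-r)/(L-1)$, $z=1/v$ and $q=k+L$, so that $q\le z\le q+1$. Up to a constant factor, $rW_L(r)$ is $\phi(v)=\psi(1/v)-\psi(L-1)$. Its second derivative satisfies

$$\phi''(v)=2z^3\sum_{i\ge0}\frac i{(z+i)^3}=z^3\int_0^\infty e^{-zt}\Big(\frac t{2\sinh(t/2)}\Big)^2dt\le z^2.$$

The interval in $v$ has length $1/(q(q+1))$, so the interpolant exceeds $\phi$ by at most $1/(8q^2)\le1/(8L^2)$. Finally, $\phi\ge\psi(L)-\psi(L-1)=1/(L-1)$. ∎

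## 5. The uniqueness of optimal precoders

This section classifies the optimal precoders at rate $r_k$. By Theorem 5, only white precoders need be considered.

**Lemma 9.** *Among white precoders of rate $r_k$, the precoder $A^{(k)}$ minimises $p^{-1}E\operatorname{tr}e^{-tM}$ for every $t>0$. A white precoder of rate $r_k$ attaining this minimum for all $t$ satisfies (12).*

**Proof.** Let $u(t)=1-p^{-1}E\operatorname{tr}e^{-tM}$ and $Y=X\int_0^1e^{-\theta tM}d\theta$. Since $\nabla_lX^H=0$, comparison of power series gives

$$\nabla_lY=\int_0^1e^{-\theta tN}A_l^\perp e^{-(1-\theta)tM}d\theta.$$Lemma 1 applies to $Y$ term by term. Together with (6), it gives

$$\sum_l\langle A_l^\perp,\nabla_lY\rangle=(L-1)E\operatorname{tr}X^HY=(L-1)p\,u/t. \tag{13}$$

By the weighted arithmetic–geometric mean inequality,

$$\int_0^1e^{-t(\theta x+(1-\theta)y)}d\theta\le\alpha e^{-tx}+\beta e^{-ty}, \tag{14}$$

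where $\alpha=\int_0^1\theta e^{-(1-\theta)ct}d\theta$ and $\beta=\int_0^1(1-\theta)e^{\theta ct}d\theta$. Equality holds exactly when $y=x+c$.

Expand the left side of (13) in eigenbases of $N$ and $M$, and apply (14) to their eigenvalues. By (10), the result is at most

$$\alpha\,E\operatorname{tr}\big[e^{-tN}(r_kLI-N)\big]+\beta\,E\operatorname{tr}\big[e^{-tM}(LI-M)\big].$$

The matrices $M$ and $N$ have the same non-zero eigenvalues. Hence

$$(\alpha+\beta)u'+\Big(\frac{L-1}t+L(\alpha r_k+\beta)\Big)u\le L(\alpha+\beta). \tag{15}$$

Equality holds in (15) exactly when $(N+cI)A_l^\perp=A_l^\perp M$ for all $l$ and all unit $h$. Since $NX=XM$, this condition reads

$$NA_l-A_lM=c\,(\bar h_lX-\|h\|^2A_l).$$

Comparing coefficients of $h_i\bar h_j$ shows that it is equivalent to (12).

The function $u_*$ belonging to $A^{(k)}$ therefore satisfies (15) with equality. The difference $u-u_*$ vanishes at $t=0$ and has negative derivative wherever it is positive, so $u\le u_*$. If $u\equiv u_*$, then (15) is an equality and (12) holds. ∎

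**Theorem 10.** *For a precoder $A$ of rate $r_k$, the following are equivalent.*

1. *Its worst case MSE is optimal: $f_2(A)=pW_L(r_k)$.*
2. *Its average MSE is optimal: $\bar f(A)=pW_L(r_k)$.*
3. *After unitary changes of basis in $\mathbb C^p$ and $\mathbb C^n$, it is a direct sum of copies of $A^{(k)}$.*

**Proof.** By Theorems 5 and 7, it suffices to derive the third statement from the second. In that case $A$ is white. Since $\operatorname{tr}R=\int_0^\infty\operatorname{tr}e^{-tM}dt$, Lemma 9 shows that (12) holds.

Put $a_l=A_l/\sqrt c$, $\mu_i=a_ia_i^H$ and $\nu_i=a_i^Ha_i-I$. Setting $j=i$ in (12) gives

$$\mu_ia_l=a_l(\nu_i+\delta_{il}I).$$

This relation and its adjoint show that the $\mu_i$ commute with each other, as do the $\nu_i$. For $m\in\mathbb R^L$, let $Z_m\subset\mathbb C^n$ and $V_m\subset\mathbb C^p$ be their joint eigenspaces with eigenvalues $m_1,\dots,m_L$. Then $a_l$ maps $V_m$ to $Z_{m+e_l}$, its adjoint maps back, and both compositions equal $m_l+1$. Thus $a_l/\sqrt{m_l+1}$ is unitary between these spaces whenever $m_l+1>0$.

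If $Z_m\ne0$, then $m\ge0$ and, by whiteness, $\sum_im_i=k+1$. If also $m_l>0$ and $i\ne l$, then $a_ia_l^H$ is a positive multiple of a unitary map from $Z_m$ onto $Z_{m-e_l+e_i}$. Repeating this step can never produce a negative coordinate, so every $m_l$ is an integer. These steps connect all non-negative integer vectors with $|m|=k+1$, so the corresponding $Z_m$ have a common dimension $d$.

The spaces $V_m$ with non-negative integer $m$ and $|m|=k$ then also have dimension $d$. They exhaust $\mathbb C^p$ because $p=r_kn=d\,d_k$.

It remains to choose compatible bases. By (12), the operators $a_ia_1^H$ with $i\ge2$ commute. For $w\in Z_{(k+1)e_1}$ define

$$w_m=\prod_{i\ge2}(a_ia_1^H)^{m_i}w\quad(|m|=k+1),\qquad v_m=a_1^Hw_{m+e_1}\quad(|m|=k).$$

The maps $w\mapsto w_m$ and $w\mapsto v_m$ are positive multiples of unitary maps onto $Z_m$ and $V_m$. Moreover, $a_lv_m=w_{m+e_l}$ for $l\ge2$, and $a_1v_m=(m_1+1)w_{m+e_1}$. Let $w$ run through an orthonormal basis and normalise all these vectors. In the resulting bases, $A$ consists of $d$ copies of Definition 6. ∎

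**Remark.** An optimal precoder of rate $r_k$ is thus necessarily uniform, as was found at rate $1/L$ in [9, Theorem 7]. Its block length must be a multiple of $\binom{k+L}{L-1}$.

## 6. The worst protected direction

The trace of $R(h)$ averages the error over all symbols. This section considers instead the largest error variance in any direction. Here the optimum can be found at every rate. Put $r_{-1}=0$.

**Theorem 11.** *Let $r$ be rational with $r_{k-1}<r\le r_k$. Over all precoders of rate $r$ and any block length,*

$$\min_A\ \sup_{\|h\|=1}\lambda_{\max}\{R(h)\}=1+\frac kL.$$

**Proof.** By Theorem 7, the value is attained by taking copies of $A^{(k)}$ and appending zero rows.

For the converse, seek a homogeneous polynomial $s(z)$ of degree $k$, with values in $\mathbb C^p$, such that

$$\sum_lA_l\,\partial s/\partial z_l=0.$$

There are $pd_k$ unknowns and $nd_{k-1}$ linear equations, where $d_{-1}=0$. Since $r>r_{k-1}$, a non-zero solution exists.

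Let $z$ be a standard complex Gaussian vector, and let $E$ now average over $z$. Multiplication by $z_l$ is adjoint to $\partial/\partial z_l$ on polynomials in $z$. Consequently,

$$E\|X(\bar z)s\|^2=\sum_{l,m}E\big[(z_lA_ms)^H(z_mA_ls)\big]=\sum_lE\|A_ls\|^2+E\Big\|\sum_lA_l\frac{\partial s}{\partial z_l}\Big\|^2\le L\,E\|s\|^2.$$

If $M(h)\ge\kappa I$ on the sphere, the left side is at least $\kappa E[\|z\|^2\|s\|^2]=\kappa(k+L)E\|s\|^2$. Hence $\kappa\le L/(k+L)$. ∎

**Remark.** Zero padding, which is the Toeplitz code of [8], has rate $r_{L-1}$ when $p=L$. Take the channel and symbol polynomials to be $(1+x)^{L-1}$ and $(1-x)^{L-1}$. They and their product all have squared coefficient norm $\binom{2L-2}{L-1}$. The worst case value of $\lambda_{\max}\{R\}$ is therefore at least this number. At the same rate the optimum is $2-1/L$, although $A^{(L-1)}$ uses a much longer block.

## 7. Rayleigh multipath channels

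The symmetric power precoders need separate control of the branches, which (3) does not allow. This section shows that, under Rayleigh fading with many taps, Theorem 5 nevertheless comes close to the best average MSE achievable with a single antenna.

**Corollary 12.** *Let $p<n$. Let $X$ be an $n\times p$ matrix of jointly circularly symmetric Gaussian variables, with arbitrary covariance and $E[X^HX]\le I$. Then*

$$\frac1p\,E\operatorname{tr}(X^HX)^{-1}\ge\frac1r\ln\frac1{1-r}.$$

**Proof.** For some $L\ge2$, write $X=\sum_lg_lA_l$ with $g\sim\mathcal{CN}(0,I/L)$. Then (1) holds. The direction of $g$ is uniform and independent of $\|g\|$, and $E\|g\|^{-2}=L/(L-1)$. Apply Theorem 5 and (5). ∎

In particular, the bound holds in (3) whenever the taps are independent zero mean circular Gaussian variables whose powers $\pi_l$ sum to one. The next result gives an upper bound for the same channels. For independent sub-channels, the corresponding large system analysis is in [4].

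Let $\Lambda$ be exponentially distributed with mean one. For $0<r<1$, define $\gamma>0$ by

$$E\,(1+\gamma\Lambda)^{-1}=1-r. \tag{16}$$

**Theorem 13.** *Consider a sequence of such multipath channels with $L\le n$, $\sum_l\pi_l^2\to0$ and $p/n\to r\in(0,1)$. Let $P$ be a uniformly random isometry. Averaging over both $P$ and the channel,*

$$\limsup\frac1p\,E\operatorname{tr}R\le\frac{\gamma(1-r)}r\le\frac2r\ln\frac1{1-r}.$$

**Proof.** Let $H_i$ be the sub-channel gains, $\Lambda_i=|H_i|^2$ and $C_{ij}=EH_i\bar H_j$. By Parseval's theorem,

$$n^{-2}\sum_{i,j}|C_{ij}|^2=\sum_l\pi_l^2\to0. \tag{17}$$

Write $P=\Gamma(\Gamma^H\Gamma)^{-1/2}$, where $\Gamma$ has independent standard complex Gaussian rows $g_i^H$. The matrix inversion lemma gives

$$\operatorname{tr}R=\sum_i\frac{\gamma_i}{1+\Lambda_i\gamma_i}=\sum_i\int_0^{\gamma_i}\frac{dt}{(1+\Lambda_it)^2},\qquad\gamma_i=g_i^H\Big(\sum_{j\ne i}\Lambda_jg_jg_j^H\Big)^{-1}g_i.$$

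Given the channel, let the $\xi_j$ be independent Bernoulli variables with means $t\Lambda_j/(1+t\Lambda_j)$. The noiseless case of the formula of Gao, Smith and Clark [6] states that, conditionally on the channel,

$$\Pr\{\gamma_i>t\}=\Pr\Big\{\sum_{j\ne i}\xi_j\le p-1\Big\}.$$

With $Q_t=\sum_j\xi_j$, it follows that

$$\frac1nE\operatorname{tr}R\le\int_0^\gamma E(1+\Lambda t)^{-2}dt+\int_\gamma^\infty\Pr\{Q_t\le p\}\,dt.$$

The first integral equals $\gamma(1-r)$. It remains to show that the second tends to zero.

The covariance of $\xi_i$ and $\xi_j$ tends to zero with $C_{ij}$. By (17), $Q_t/n$ converges in probability to $E[t\Lambda/(1+t\Lambda)]$, which exceeds $r$ when $t>\gamma$. The integrand therefore tends to zero pointwise.

For domination, put $\delta=(1-r)/2$. Far enough along the sequence, $Q_t\le p$ implies that at least $\delta^2n^2$ ordered pairs have $\xi_i=\xi_j=0$. By (17), at least $\delta^2n^2/2$ of them also have $|C_{ij}|^2\le1/2$. For any pair with $|C_{ij}|^2\le1/2$, the density of $(H_i,H_j)$ is at most $2\pi^{-2}e^{-(\Lambda_i+\Lambda_j)/2}$. Markov's inequality then gives

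$$\Pr\{Q_t\le p\}\le\frac4{\delta^2}\Big(\int_0^\infty\frac{e^{-x/2}}{1+tx}\,dx\Big)^2=O(t^{-2}\ln^2t)\qquad(t\to\infty).$$

Dominated convergence proves the first inequality of the theorem.

For the second, put $J=\gamma(1-r)$. Integration by parts and Jensen's inequality give $J=E\ln(1+\gamma\Lambda)\le\ln(1+\gamma)$. Hence

$$\frac1{1-r}=\frac\gamma J\ge\frac{e^J-1}J\ge e^{J/2},$$

as required. ∎

**Remark.** The ratio of the upper bound to the lower bound is the explicit function $\gamma(1-r)/\ln\frac1{1-r}$. Theorem 13 bounds it by $2$. Numerical evaluation gives a maximum of about $1.28$, or $1.06$ dB, near $r=0.94$. This limits what any optimisation of the precoder can gain over a random choice on these channels.

## 8. Summary

For complex-linear precoders under a peak energy constraint, Section 3 bounded the worst case and average zero forcing MSE per symbol below by $W_L(r)$. For separately precoded branches, Sections 4 and 5 showed that this is the exact optimum at each rate $(k+1)/(k+L)$ and identified every precoder attaining it. Section 6 found the optimum at every rational rate below one when the trace is replaced by the largest eigenvalue. Section 7 located the best average MSE on rich single antenna Rayleigh channels to within a small constant factor.

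Three questions are not settled here. The exact optimum of the trace between consecutive rates $r_k$ is known only to within the factor in Theorem 8. The gap between Corollary 12 and Theorem 13 remains. Finally, the proofs do not cover an average energy constraint or precoders which conjugate their symbols.

## References

[1] S.M. Alamouti, A simple transmit diversity technique for wireless communications, IEEE J. Sel. Areas Commun. 16 (1998) 1451–1458.

[2] B. Beauzamy, E. Bombieri, P. Enflo, H.L. Montgomery, Products of polynomials in many variables, J. Number Theory 36 (1990) 219–245.

[3] F.A. Berezin, General concept of quantization, Commun. Math. Phys. 40 (1975) 153–174.

[4] M. Debbah, W. Hachem, P. Loubaton, M. de Courville, MMSE analysis of certain large isometric random precoded systems, IEEE Trans. Inform. Theory 49 (2003) 1293–1311.

[5] H. Derksen, B. Lovitz, Constructive counterexamples to the additivity of minimum output Rényi entropy of quantum channels for all $p>1$, arXiv:2510.07547.

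[6] H. Gao, P.J. Smith, M.V. Clark, Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels, IEEE Trans. Commun. 46 (1998) 666–672.

[7] B. Hassibi, B.M. Hochwald, High-rate codes that are linear in space and time, IEEE Trans. Inform. Theory 48 (2002) 1804–1824.

[8] J. Liu, J.-K. Zhang, K.M. Wong, Full diversity codes for MISO systems equipped with linear or ML detectors, arXiv:0807.0245.

[9] J.H. Manton, Design and analysis of linear precoders under a mean square error criterion, Part I: foundations and worst case designs, Systems Control Lett. 49 (2003) 121–130.

[10] J.H. Manton, Design and analysis of linear precoders under a mean square error criterion, Part II: MMSE designs and conclusions, Systems Control Lett. 49 (2003) 131–140.

[11] Y. Shang, X.-G. Xia, Space-time block codes achieving full diversity with linear receivers, IEEE Trans. Inform. Theory 54 (2008) 4528–4547.

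[12] L.R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inform. Theory 20 (1974) 397–399.

[13] R.F. Werner, Optimal cloning of pure states, Phys. Rev. A 58 (1998) 1827–1832.
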